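\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{\bf Partial Recovery in Weighted Graph Alignment:\\ The Limits of the Kullback--Leibler Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hall and Massouli\'e showed that two correlated random graphs on $n$ nodes cannot be partially aligned if $nD=o(\log n)$, where $D$ is the Kullback--Leibler divergence between the laws of a matched and an unmatched pair of edges. We determine how far this criterion can be improved when edges carry labels with a general joint law. For every law on an alphabet of size $n^{o(1)}$, partial recovery is impossible if $nD\le(1+o(1))\log n$ and possible if $nD\ge(2+\eps)\log n$. Both constants are optimal, and between them $D$ does not decide the question. What decides it is a densest subgraph problem for the edge log-likelihood ratios. We prove a converse and a matching possibility result of this form, valid for every $n$, and deduce the optimal fraction of recoverable nodes outside boundary cases. Sharp results were previously known for binary and Gaussian labels. With four labels, the optimal fraction can already have infinitely many jumps.
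\end{abstract}

\section{Introduction}

In \emph{graph alignment}, one observes two networks built on the same population and tries to tell which node of the first corresponds to which node of the second. A standard application is the deanonymization of a private network with the help of a public one \cite{NS}. Here it is already harmful if a positive fraction of the users is identified, a task known as \emph{partial recovery}. The data are seldom binary: a link may carry a count or a time stamp, and several kinds of links may be recorded at once.

We study the basic model of this situation, in which the labels of matched edges have a joint law $P$ and those of unmatched edges have the product law $Q$. For correlated Erd\H{o}s--R\'enyi graphs, Hall and Massouli\'e \cite{HM} proved that partial recovery is impossible when
\[
c_n:=\frac{n\,D(P\|Q)}{\log n}
\]
tends to zero. Their argument rests on Fano's inequality and makes no use of the labels being binary. The sharp thresholds found since then \cite{WXY,DD,Du} are specific to binary or Gaussian labels, and they take quite different forms for sparse and dense graphs. This leaves two questions. What is the most that $c_n$ can tell us? And which feature of $P$ should replace it?

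We answer both. On alphabets of size $n^{o(1)}$, the condition $c_n\to0$ can be relaxed to $\limsup c_n\le1$ and no further. In the other direction, $\liminf c_n>2$ is sufficient, and the constant $2$ cannot be lowered. To get the exact answer, give each correctly matched edge its log-likelihood ratio as a weight, and charge $\log n$ per node. Up to an arbitrarily small change in this price, the recoverable nodes are those in the most profitable set. Asymptotically, the size of this set depends only on how $D(P\|Q)$ is split between rare strong evidence and diffuse weak evidence.

The proofs start from the cycle decomposition used in \cite{HM}. For binary labels one can compute a moment generating function along each cycle. For general labels we use an inequality instead: along a cycle of length $m$, the likelihood ratio raised to the power $1-1/m$ has mean at most one. This loss is exactly offset by the scarcity of permutations with short cycles. The result is one first moment bound, which yields both the converse and the algorithm. No second moment computation is needed.

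Section \ref{sec:model} describes the model, reviews earlier work and states the results. Sections \ref{sec:imp} and \ref{sec:pos} prove impossibility and possibility. Section \ref{sec:lim} derives the optimal overlap and the examples.

\section{Mathematical description of the problem}\label{sec:model}

\subsection{The weighted graph alignment problem}

Let $n\ge2$. Let $P$ be a law on a product space $\mathcal X\times\mathcal Y$, which may depend on $n$. Let $Q$ be the product of its marginals, and assume that the density $\ell=dP/dQ$ exists. For the unordered pairs $e$ of elements of $[n]$, draw independent labels $(A_e,B'_e)$ with law $P$. Draw an independent uniform permutation $\pi^*$ and put $B_{\pi^*(e)}=B'_e$. An estimator $\hat\pi$ is a possibly randomized function of $(A,B)$. Its overlap is
\[
\beta(\hat\pi,\pi^*)=\tfrac1n\,\#\{i:\hat\pi(i)=\pi^*(i)\}.
\]
We write whp for ``with probability tending to one''. A number $\alpha$ is \emph{achievable} if some estimator has overlap at least $\alpha$ whp. It is \emph{out of reach} if every estimator has overlap less than $\alpha$ whp. Partial recovery is \emph{possible} if some $\alpha>0$ is achievable, and \emph{impossible} if all $\alpha>0$ are out of reach. The \emph{optimal overlap} is $\alpha^*$ if all smaller numbers are achievable and all larger ones are out of reach.

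Our error terms involve
\[
R=\E_P[\ell^{1/2}]=\E_Q[\ell^{3/2}]\ge1,
\]
which we assume finite. A sequence of laws is \emph{regular} if $R=n^{o(1)}$, and \emph{strongly regular} if $\E_P[\ell]=n^{o(1)}$. The second property implies the first, since $R^2\le\E_P[\ell]$. If $\mathcal X$ is finite, then $\ell(a,b)\le1/\p(A_e=a)$, so $\E_P[\ell]\le|\mathcal X|$. Hence \emph{every} sequence with $|\mathcal X|=n^{o(1)}$ is strongly regular. So are Gaussian labels with correlation bounded away from $\pm1$.

\subsection{The correlated Erd\H{o}s--R\'enyi model and earlier work}\label{sec:lit}

The model of \cite{HM} has binary labels with mean $q$ and $P(1,1)=qs$. That paper proves the necessary condition above. It also shows, building on \cite{CKMP}, that a large constant value of $nqs$ suffices under some sparsity conditions. Ganassali, Massouli\'e and Lelarge \cite{GML} bounded the overlap at constant degree by the size of the giant component of the intersection graph. Wu, Xu and Yu \cite{WXY} found an all-or-nothing transition at $c_n=2$ for Gaussian labels and for dense graphs. For $s/q=n^{a+o(1)}$ with $0<a\le1$, Ding and Du \cite{DD} expressed the threshold through the densest subgraph of the intersection graph. Du \cite{Du} then determined the optimal overlap in that regime, for all but countably many $a$, using the load distribution of Anantharam and Salez \cite{AS}. Vassaux \cite{V} extended the load criterion to sparse inhomogeneous binary graphs. Huang, Song and Yang \cite{HSY} treated partially correlated binary and Gaussian graphs up to constant factors. In the different problem of finding a planted subgraph in a single graph, variational characterizations appear in \cite{LPRZ} and general weight laws in \cite{HL}.

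The closest result to ours is that of Du. The optimization problem below is the weighted form of the one that guides his paper \cite[Section 1.2]{Du}. The weights $1-1/k$ for cycles of length $k$, and the nested sets of nodes on short cycles, occur for binary labels in the possibility proof of \cite{DD}. Comparing the truth with a posterior sample is the planting trick \cite{ACO,MNSZ}. What we add is an inequality that holds for general labels, and the observation that it also gives the converse.

\subsection{Notation: scores and cores}

We write $\log$ for the natural logarithm and $\log_n$ for the logarithm to base $n$. For an injection $\pi$ into $[n]$ whose domain contains $U\subseteq[n]$, let
\[
W_\pi(U)=\sum_{e\subseteq U}\log_n\ell(A_e,B_{\pi(e)})\in[-\infty,\infty),
\qquad f_\pi(U)=W_\pi(U)-|U|.
\]
\begin{definition}
The \emph{likelihood core} $K_t(\pi)$ of a permutation $\pi$ at price $t$ is the set $U\subseteq[n]$ that maximizes $W_\pi(U)-t|U|$. Ties are broken by a fixed order on subsets.
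\end{definition}
We also put
\[
\varphi_\pi=\max_Uf_\pi(U),\qquad M_n(t)=\frac1n\max_U\{W_{\pi^*}(U)-t|U|\},\qquad \Phi_n(t)=\E M_n(t).
\]
Note that $W_{\pi^*}(U)$ is a sum of the i.i.d.\ weights $w_e=\log_n\ell(A_e,B'_e)$. Their mean is $c_n/n$. We write $w$ for one of them.

\subsection{Main results}

\subsubsection{Impossibility result}

Almost nothing can be recovered outside the true core at a price just below one.

\begin{theorem}\label{th:imp}
For every $n\ge2$, every $P$, every $\eps\in(0,1)$ and every estimator $\hat\pi$,
\[
\frac1n\,\E\,\#\{i\notin K_{1-\eps}(\pi^*):\hat\pi(i)=\pi^*(i)\}\le\sqrt{\frac{15+\log R}{\eps\log n}}.
\]
\end{theorem}

The proof in \cite{HM} bounds the mutual information $I(\pi^*;A,B)$ by $\binom n2D(P\|Q)$. Our method also shows how much is lost in that step.

\begin{proposition}\label{prop:mi}
For every $n\ge2$ and every $P$,
\[
\Big|I(\pi^*;A,B)-\tbinom n2D(P\|Q)+\Phi_n(1)\,n\log n\Big|\le(3+\log R)\,n.
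\]
\end{proposition}

\subsubsection{Possibility result}

At a price just above one, every permutation is nearly correct on its own core.

\begin{theorem}\label{th:pos}
For every $n\ge2$ and every $P$, with probability at least $1-\e^{-n}$, all permutations $\pi$ and all $\eps>0$ satisfy
\[
\frac1n\,\#\{i\in K_{1+\eps}(\pi):\pi(i)\ne\pi^*(i)\}\le\frac{5+\log R}{\eps\log n}.
\]
\end{theorem}

Consider the exponential-time algorithm that returns a permutation with the largest $|K_{1+\eps}(\pi)|$. For regular laws, it matches at least $|K_{1+\eps}(\pi^*)|-o(n)$ nodes whp. This is a likelihood version of the good permutations of \cite{HM} and of the estimator of \cite{V}.

\subsubsection{The optimal overlap and the divergence criterion}

\begin{definition}
A regular sequence has \emph{spectrum} $(\kappa,\nu)$ if $c_n\to c<\infty$, the measures $n\,\p(w\in\cdot)$ converge vaguely to $\nu$ on $(0,\infty)$, and $\kappa=c-\int x\,\nu(dx)$.
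\end{definition}

Thus $\nu(dx)$ is the mean number of edges at a node with likelihood ratio about $n^x$, and $\kappa$ is the remaining, diffuse, part of the divergence. By Lemma \ref{lem:spec}, a regular sequence with bounded $c_n$ always has a subsequence with a spectrum. Moreover $\kappa\ge0$, and $\nu$ is carried by $(0,2]$.

For finite $\nu$, let $G(n,\nu)$ be the graph in which each pair independently has a weight $x_e\in dx$ with probability $\nu(dx)/n$, and weight zero otherwise. With $x(U)=\sum_{e\subseteq U}x_e$, put
\[
\Psi_\nu(t)=\lim_{n\to\infty}\frac1n\E\max_U\{x(U)-t|U|\},\qquad t\in\mathbb R.
\]
The limit exists by Lemma \ref{lem:local}. For general $\nu$, let $\nu_\eta$ be its restriction to $(\eta,\infty)$, and put $\Psi_\nu=\lim_{\eta\downarrow0}\Psi_{\nu_\eta}$. This limit is increasing and uniform, because the omitted edges have mean weight $\frac12\int_{(0,\eta]}x\,\nu(dx)$ per node.

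\begin{theorem}\label{th:lim}
If a regular sequence has spectrum $(\kappa,\nu)$, then $\Phi_n$ converges pointwise to the convex function
\begin{equation}\label{eq:Phi}
\Phi(t)=\max_{0\le u\le1}\Big\{\Psi_\nu(t-\kappa u)-\frac{\kappa u^2}{2}\Big\}.
\end{equation}
Let $\alpha_-=-\Phi'(1+)$ and $\alpha_+=-\Phi'(1-)$. Every $\alpha<\alpha_-$ is achievable, and every $\alpha>\alpha_+$ is out of reach. In particular, the optimal overlap is $-\Phi'(1)$ whenever this derivative exists.
\end{theorem}

The Gaussian and dense models of \cite{WXY} have $\nu=0$. The sparse model of \cite{DD,Du} has $\kappa=0$ and $\nu=\lambda\delta_a$, where $\lambda=nqs$. For these models the conclusions on the overlap are known. To our knowledge the general statement is new, and so are the following consequences.

\begin{corollary}\label{cor:kl}
\begin{enumerate}
\item[(i)] For a strongly regular sequence with $\limsup c_n\le1$, partial recovery is impossible.
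\item[(ii)] For a regular sequence with $\liminf c_n\ge c>2$, every $\alpha<\frac{(c-2)^2}{c(c+2)}$ is achievable.
\item[(iii)] For each $c\in(1,2)$ there are two sequences with $c_n\to c$, on alphabets of size at most four, such that partial recovery is possible for one and impossible for the other.
\end{enumerate}
\end{corollary}

Our examples superpose independent layers that share the permutation $\pi^*$. There are three kinds of layer.
\begin{itemize}
\item A \emph{sparse layer} of strength $\lambda$ is a correlated Erd\H{o}s--R\'enyi pair with $s\in(0,1]$ fixed and $nqs=\lambda$.
\item A \emph{dense layer} of strength $\kappa$ is such a pair with $q=\frac12$ and $s=\frac{1+\rho}2$, where $\rho=\sqrt{2\kappa\log n/n}$.
\item In a \emph{colored layer} of strength $\lambda$, with probability $\lambda/n$ both labels equal the same uniform element of $[n]$. Otherwise both are $0$.
\end{itemize}
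For $0\le\lambda\le1$ and $k\in\{1,2,\dots,\infty\}$, define
\[
p_j=\frac{\e^{-\lambda j}(\lambda j)^{j-1}}{j!},\qquad T_k=\sum_{j\ge k}p_j,\qquad C_k=\sum_{j\ge k}\frac{p_j}{j}.
\]
Here $T_\infty=C_\infty=0$, and $0^0=1$ throughout.

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item[(a)] Superpose a sparse layer of strength $\lambda\in[0,1]$ and a dense layer of strength $\kappa$. Then $c_n\to\lambda+\kappa$, and $\alpha_-,\alpha_+$ are the least and greatest values of $T_k$ among the maximizers $k$ of $\kappa T_k^2/2-C_k$. The threshold for partial recovery is
\[
\kappa_c(\lambda)=\inf_{k:\,T_k>0}\frac{2C_k}{T_k^2},\qquad\text{with }\kappa_c(0)=2\text{ and }\kappa_c(1)=0.
\]
For $\lambda=1$, the optimal overlap is a step function of $\kappa$ with infinitely many jumps.
\item[(b)] Superpose a colored layer of strength $\lambda>0$ and a dense layer of strength $\kappa\in(0,1)$. This sequence is regular, $c_n\to2\lambda+\kappa$, and the optimal overlap is $1-\e^{-\lambda}$.
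\end{enumerate}
\end{proposition}

\subsection{Discussion and future directions}

\paragraph{Comparison of the two bounds.} The bounds in Theorem \ref{th:lim} agree unless $\Phi$ has a corner at $1$. Multiplying $\kappa$ and all weights by $a$ turns $\Phi(t)$ into $a\Phi(t/a)$, so a corner at $1$ occurs for at most countably many $a$. At a corner, the spectrum need not determine the overlap. Indeed, a dense layer whose strength tends to $2$ slowly enough has optimal overlap $0$ or $1$, according to the side of approach.

\paragraph{Role of the assumptions.} Since $\Phi(0)=c/2$ and $\Phi(1)\ge0$, convexity gives $\alpha_+\le c/2$. This is the level at which Fano's inequality starts to bite. By Proposition \ref{prop:ex}(b), overlaps arbitrarily close to $1-\e^{-c/2}$ occur for every $c>0$. So for polynomial alphabets Fano's bound is tight to first order as $c\to0$, and Corollary \ref{cor:kl}(i) needs more than regularity. Part (ii) needs some assumption too. An event of probability $n^{-3}$ per pair can make $D(P\|Q)$ arbitrarily large, although whp it is never observed.

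\paragraph{Future research directions.} We do not determine the overlap at a corner, which is where constant-degree Erd\H{o}s--R\'enyi graphs with $nqs>1$ lie \cite{Du}. It is also natural to ask whether an efficient algorithm can combine layers as in Proposition \ref{prop:ex}(a), where for $\kappa<2$ neither layer suffices alone.

\section{Impossibility result}\label{sec:imp}

\subsection{Preliminaries: cycles and partial matchings}

The first lemma takes the place of the explicit cycle formula of \cite{HM}.

\begin{lemma}\label{lem:cycle}
Let $(X_i,Y_i)$, $i\in\mathbb Z/m\mathbb Z$, be independent with law $P$, and let $\ell_i=\ell(X_i,Y_{i+1})$.
\begin{enumerate}
\item[(a)] $\E\prod_{i\in J}\ell_i=1$ for every proper subset $J$ of $\mathbb Z/m\mathbb Z$.
\item[(b)] $\E\prod_i\ell_i^{\theta}\le1$ for $0\le\theta\le1-1/m$.
\item[(c)] $\E\prod_i\ell_i^{1-1/(2m)}\le mR$.
\end{enumerate}
\end{lemma}

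\begin{proof}
(a) If $J$ is nonempty, pick $i\in J$ with $i+1\notin J$. The pair $(X_{i+1},Y_{i+1})$ enters the product only through $Y_{i+1}$ in $\ell_i$. Integrating it out replaces $\ell_i$ by $1$. Now use induction.

(b) The case $m=1$ is trivial. Otherwise, the inequality of arithmetic and geometric means gives
\[
\prod_i\ell_i^{1-1/m}\le\frac1m\sum_j\prod_{i\ne j}\ell_i ,
\]
and the right side has mean $1$ by (a). Smaller exponents follow from Jensen's inequality.

(c) For $m=1$ this is the definition of $R$. Let $m\ge2$. If $\ell_j$ is the smallest factor, then
\[
\prod_i\ell_i^{1-1/(2m)}\le\ell_j^{1/2}\prod_{i\ne j}\ell_i\le\ell_{j+1}^{1/2}\prod_{i\ne j}\ell_i .
\]
For fixed $j$, integrate out the $m-2$ factors $\ell_{j-1},\dots,\ell_{j+2}$ on the right, in this order, as in (a). What remains is $\E\ell_{j+1}^{3/2}=\E_Q[\ell^{3/2}]=R$. Summing over $j$ gives the claim.
\end{proof}

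A \emph{partial matching} is an injection $\pi:U\to[n]$ with $U\subseteq[n]$. It is \emph{admissible} if $W_\pi(U)>-\infty$. The map $\sigma=(\pi^*)^{-1}\circ\pi$ splits into cycles and paths. For $v\in U$, let $k(v)$ be the length of the cycle through $v$, with $k(v)=\infty$ if there is none. Let $V_j=\{v\in U:k(v)\le j\}$, so that $V_1$ is the set of correctly matched nodes. For admissible $\pi$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\pi)=\sum_{j\ge1}\frac{f_\pi(U)-f_\pi(V_j)}{j(j+1)}.
\end{equation}
The next lemma is the main estimate of the paper.

\begin{lemma}\label{lem:key}
Summing over all admissible partial matchings, with all domains,
\[
\E\sum_\pi n^{\Gamma(\pi)}\le(4\sqrt R)^n .
\]
\end{lemma}

\begin{proof}
Condition on $\pi^*$ and fix $\pi:U\to[n]$. For $e=\{u,v\}\subseteq U$, let $k(e)=\max\{k(u),k(v)\}$. A node or pair with value $k$ is counted in $f_\pi(U)-f_\pi(V_j)$ exactly when $j<k$, and $\sum_{j<k}\frac1{j(j+1)}=1-\frac1k$. Also, $\sum_{v\in U}1/k(v)$ is the number $\mathrm{cyc}(\sigma)$ of cycles of $\sigma$. So when $\pi$ is admissible,
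\begin{equation}\label{eq:prod}
n^{\Gamma(\pi)}=n^{\mathrm{cyc}(\sigma)-|U|}\prod_{e\subseteq U}\ell(A_e,B'_{\sigma(e)})^{1-1/k(e)} .
\end{equation}
The right side is always nonnegative, so it is enough to bound its mean.

The injection $e\mapsto\sigma(e)$ splits the pairs in $U$ into closed orbits and open paths. Different components involve disjoint sets of the variables $(A_e,B'_e)$, so their contributions to \eqref{eq:prod} are independent. There are three cases.
\begin{itemize}
\item On an open path, every pair has an endpoint on no cycle. All exponents equal $1$, and the mean is $1$ by Lemma \ref{lem:cycle}(a).
\item On a closed orbit, $k(e)$ has a constant finite value $k$. If the endpoints lie on different cycles, the orbit length is the least common multiple of the two cycle lengths. If they lie on the same cycle and are not antipodal, it is $k$. Either way it is at least $k$, and the mean is at most $1$ by Lemma \ref{lem:cycle}(b).
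\item A cycle of even length $2m$ has one orbit of antipodal pairs, of length $m$. By Lemma \ref{lem:cycle}(c), its mean is at most $mR\le(2R)^m$.
\end{itemize}
Hence the product in \eqref{eq:prod} has mean at most $(2R)^{|U|/2}$.

Next, $\sum_\sigma n^{\mathrm{cyc}(\sigma)-|U|}\le2^{|U|}$, where $\sigma$ ranges over injections $U\to[n]$. To see this, choose the values of $\sigma$ one at a time. At each step, at most one choice closes a cycle, and it has weight $1$. There are at most $n$ other choices, each of weight $1/n$. Summing over $U$ gives the bound $(1+2\sqrt{2R})^n\le(4\sqrt R)^n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:imp}}

Let $\mu$ be the posterior law of $\pi^*$ given $(A,B)$. It is proportional to $n^{W_\pi([n])}$. When $\mu(\pi)>0$, put
\[
Z(\pi)=\mu(\pi)\,n^{\varphi_\pi-f_\pi([n])}.
\]
This depends only on $(\pi,A,B)$.

\begin{lemma}\label{lem:Z}
$\E Z(\pi^*)\le(2\e)^n$.
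\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the law under which all entries of $A$ and $B$ are independent, with the same marginals. With respect to counting measure times $\mathcal Q$, the triple $(\pi^*,A,B)$ has density $n^{W_\pi([n])}/n!$. Since $n^{\varphi_\pi}\le\sum_Un^{f_\pi(U)}$,
\[
\E Z(\pi^*)\le\sum_U\frac{n^{n-|U|}}{n!}\,\E_{\mathcal Q}\sum_\pi\mu(\pi)\,n^{W_\pi(U)},
\]
where we set $\mu=0$ if no permutation is admissible. Group the permutations by their restriction $\tau$ to $U$. There are $n!/(n-|U|)!$ groups. Each has $\mu$-mass at most $1$, and $\E_{\mathcal Q}n^{W_\tau(U)}=1$. So the term for $U$ is at most $n^{n-|U|}/(n-|U|)!\le\e^n$.
\end{proof}

Let $\pi'$ be a sample from $\mu$, conditionally independent of $\pi^*$ and of the estimator given $(A,B)$. Exchanging $\pi'$ and $\pi^*$ preserves their joint law with $(A,B)$. Let $F=\{i:\pi'(i)=\pi^*(i)\}$. We show that $F$ nearly maximizes $f_{\pi^*}$.

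\begin{proposition}\label{prop:F}
With probability at least $1-2\e^{-n}$,
\[
\varphi_{\pi^*}-f_{\pi^*}(F)\le\Delta:=(11+\log R)\,\frac n{\log n}.
\]
\end{proposition}

\begin{proof}
Let $\pi$ be a permutation with $\mu(\pi)>0$. The coefficients in \eqref{eq:Gamma} sum to $1$, the first is $\frac12$, and $f_\pi(V_j)\le\varphi_\pi$ for all $j$. Therefore
\begin{equation}\label{eq:gap}
\Gamma(\pi)\ge f_\pi([n])-\varphi_\pi+\tfrac12\big(\varphi_\pi-f_\pi(V_1)\big).
\end{equation}
Call $\pi$ \emph{bad} if $Z(\pi)\le(2\e^2)^n$ and $\varphi_\pi-f_\pi(V_1)>\Delta$. For a bad $\pi$, \eqref{eq:gap} gives
\[
\mu(\pi)=Z(\pi)\,n^{f_\pi([n])-\varphi_\pi}\le(2\e^2)^n\,n^{-\Delta/2}\,n^{\Gamma(\pi)}.
\]
By Lemma \ref{lem:key},
\[
\p(\pi'\text{ is bad})=\E\sum_{\pi\text{ bad}}\mu(\pi)\le(8\e^2\sqrt R)^n\,n^{-\Delta/2}=(8\e^{-7/2})^n\le\e^{-n}.
\]
Since $Z(\pi')$ has the law of $Z(\pi^*)$, Lemma \ref{lem:Z} gives $\p(Z(\pi')>(2\e^2)^n)\le\e^{-n}$. For $\pi'$ we have $V_1=F$. So $\varphi_{\pi'}-f_{\pi'}(F)\le\Delta$ with probability at least $1-2\e^{-n}$. Exchanging $\pi'$ and $\pi^*$ leaves $F$ unchanged and gives the claim.
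\end{proof}

\begin{proof}[Proof of Theorem \ref{th:imp}]
Write $f=f_{\pi^*}$ and $K=K_{1-\eps}(\pi^*)$. For disjoint sets $U_1,U_2$, let $w(U_1,U_2)$ be the sum of $w_e$ over the pairs joining them. As $\E_P[1/\ell]\le1$, we have $\E n^{-w(U_1,U_2)}\le1$. A union bound over the $3^n$ choices shows that, with probability at least $1-\e^{-n}$, all these sums are at least $-3n/\log n$.

Suppose that this event and that of Proposition \ref{prop:F} both hold. Since $K$ maximizes $f(U)+\eps|U|$,
\[
\eps|F\setminus K|\le f(K)-f(K\cup F)=f(F\cap K)-f(F)-w(F\setminus K,K\setminus F)\le\Delta+\frac{3n}{\log n}.
\]
The exceptional probability is at most $3\e^{-n}\le1/\log n$. Hence
\[
\frac1n\E|F\setminus K|\le\frac{15+\log R}{\eps\log n}.
\]
Now let $r_i=\p\big(\pi^*(i)=\hat\pi(i),\ i\notin K_{1-\eps}(\pi^*)\mid A,B,\hat\pi\big)$. Given $(A,B,\hat\pi)$, the permutations $\pi^*$ and $\pi'$ are i.i.d. If both satisfy the event defining $r_i$, then $i\in F\setminus K$. Thus $\E\sum_ir_i^2\le\E|F\setminus K|$. The quantity in the theorem is $\frac1n\E\sum_ir_i$, which is at most $(\frac1n\E\sum_ir_i^2)^{1/2}$ by the Cauchy--Schwarz inequality.
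\end{proof}

\subsection{Proof of Proposition \ref{prop:mi}}

\begin{proof}
By \eqref{eq:gap} and Lemma \ref{lem:key},
\[
\E\big[Z(\pi^*)^{-1}\big]=\E\sum_{\pi:\,\mu(\pi)>0}n^{f_\pi([n])-\varphi_\pi}\le(4\sqrt R)^n.
\]
Together with Lemma \ref{lem:Z} and Jensen's inequality, this gives
\[
-n\log(4\sqrt R)\le\E\log Z(\pi^*)\le n\log(2\e).
\]
On the other hand, $\E\log\mu(\pi^*)=I(\pi^*;A,B)-\log n!$. Therefore
\[
\E\log Z(\pi^*)=I(\pi^*;A,B)-\tbinom n2D(P\|Q)+\Phi_n(1)\,n\log n+\log(n^n/n!).
\]
The last term lies in $[0,n]$, and the claim follows.
\end{proof}

\section{Possibility result}\label{sec:pos}

\begin{proof}[Proof of Theorem \ref{th:pos}]
By Lemma \ref{lem:key} and Markov's inequality, with probability at least $1-\e^{-n}$ every admissible partial matching has $\Gamma\le n\log(4\e\sqrt R)/\log n$. Assume that this holds.

Let $\pi$ be any permutation and let $U=K_{1+\eps}(\pi)$. Comparing $U$ with the empty set shows that $\pi|_U$ is admissible. Let $V_j$ be the sets attached to $\pi|_U$. Comparing $U$ with $V_j$ gives
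\[
f_\pi(U)-f_\pi(V_j)\ge\eps|U\setminus V_j|\ge0 .
\]
Keeping only the term $j=1$ in \eqref{eq:Gamma}, we get $\Gamma(\pi|_U)\ge\frac\eps2|U\setminus V_1|$. The set $U\setminus V_1$ consists of the wrongly matched nodes of $U$, and $2\log(4\e\sqrt R)\le5+\log R$.
\end{proof}

\section{The optimal overlap}\label{sec:lim}

\subsection{Preliminaries: the law of the weights}

\begin{lemma}\label{lem:spec}
A regular sequence with bounded $c_n$ has a subsequence with a spectrum. If a regular sequence has spectrum $(\kappa,\nu)$, then the following hold.
\begin{enumerate}
\item[(a)] $\E w^2=O(1/n)$, and $\limsup n\E[w^2;w\le\eta]\le\eta c$ for every $\eta>0$.
\item[(b)] $\nu$ is carried by $(0,2]$, and by $(0,1]$ if the sequence is strongly regular.
\item[(c)] If $\eta>0$ is not an atom of $\nu$, then the restriction of $n\p(w\in\cdot)$ to $(\eta,\infty)$ converges weakly to $\nu_\eta$, together with its first moment. Moreover $n\E[w;w\le\eta]$ has a limit $\kappa_\eta$, and $\kappa_\eta\downarrow\kappa\ge0$ as $\eta\downarrow0$.
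\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(y)=y-1+\e^{-y}\ge0$. Since $\E_P[1/\ell]\le1$, we have $\E_Ph(\log\ell)\le D(P\|Q)$. We also have $y^2\le(2+y_+)h(y)$. For $y\le0$ this follows from Taylor's formula. For $y\ge0$ the difference is $y-2+(2+y)\e^{-y}$, which vanishes at $0$ and has derivative $1-(1+y)\e^{-y}\ge0$. It follows that
\begin{equation}\label{eq:second}
n\E[w^2;w\le x]\le\Big(x+\frac2{\log n}\Big)c_n\qquad(x>0).
\end{equation}
Markov's inequality gives $\p(w>x)\le Rn^{-x/2}$ and $\p(w>x)\le\E_P[\ell]\,n^{-x}$. So $n\E[w^2;w>x]\to0$ for every $x>2$, and for every $x>1$ in the strongly regular case. With \eqref{eq:second}, this shows that $n\E w^2$ is bounded. Hence $n\p(w>\eta)$ is bounded for each $\eta>0$, and a subsequence with a spectrum exists. Parts (a) and (b) and the first claim in (c) follow as well.

Finally, $\kappa_\eta=c-\int x\,\nu_\eta(dx)$, which decreases to $\kappa$. It is nonnegative because
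\[
\log n\cdot\E[w;w\le\eta]\ge\E_P[1-1/\ell;\,w\le\eta]\ge-\p(w>\eta)=-O(1/n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:lim}}

\begin{proof}
The variable $M_n(t)$ is $\frac1n$-Lipschitz in each $w_e$. By the Efron--Stein inequality \cite{BLM}, its variance is at most $\E w^2\to0$. The same holds for the variable $M_n^\eta(t)$ defined with the weights $w_e\mathbf 1_{w_e>\eta}$. Here $\eta>0$ is any number that is not an atom of $\nu$. By Lemmas \ref{lem:spec}(c) and \ref{lem:local}, $M_n^\eta(t)\to\Psi_{\nu_\eta}(t)$ in $L^1$. Both sides are $1$-Lipschitz in $t$, so the supremum of their distance over a compact interval also tends to zero in $L^1$.

Next we replace the small weights $\xi_e=w_e\mathbf 1_{w_e\le\eta}$ by their mean. Recall that for $N$ vectors $a$ of Euclidean norm at most $r$ and a vector $\zeta$ of independent random signs, $\E\max_a|\langle\zeta,a\rangle|\le r\sqrt{2\log(2N)}$ \cite{BLM}. By symmetrization and Lemma \ref{lem:spec}(a),
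\[
\E\max_U\Big|\sum_{e\subseteq U}(\xi_e-\E\xi_e)\Big|\le2\sqrt{2\log(2^{n+1})\tbinom n2\E\xi_e^2}\le2n\sqrt{\eta c+o(1)}.
\]
Uniformly in $U$, we have $\sum_{e\subseteq U}\E\xi_e=\kappa_\eta|U|^2/(2n)+o(n)$. Furthermore,
\begin{equation}\label{eq:lin}
\frac{\kappa|U|^2}{2n}=\max_{0\le u\le1}\Big\{\kappa u|U|-\frac{\kappa u^2n}2\Big\}.
\end{equation}
Exchanging the maxima over $U$ and $u$ gives
\[
\E\Big|M_n(t)-\max_{0\le u\le1}\Big\{M_n^\eta(t-\kappa u)-\frac{\kappa u^2}2\Big\}\Big|\le2\sqrt{\eta c}+\frac{\kappa_\eta-\kappa}2+o(1).
\]
Let $n\to\infty$ and then $\eta\to0$. We obtain $M_n(t)\to\Phi(t)$ in $L^1$. The limit is convex because each $M_n$ is.

By the definition of the core, for every $\delta>0$,
\[
\frac{M_n(t)-M_n(t+\delta)}\delta\le\frac{|K_t(\pi^*)|}n\le\frac{M_n(t-\delta)-M_n(t)}\delta.
\]
So whp $|K_t(\pi^*)|/n$ lies between $-\Phi'(t+)-o(1)$ and $-\Phi'(t-)+o(1)$. The right derivative of a convex function is right-continuous. Thus if $\alpha<\alpha_-$, there is an $\eps>0$ with $-\Phi'((1+\eps)+)>\alpha$, and the algorithm after Theorem \ref{th:pos} achieves $\alpha$. Likewise, if $\alpha>\alpha_+$, there is an $\eps\in(0,1)$ with $-\Phi'((1-\eps)-)<\alpha$. Theorem \ref{th:imp} and Markov's inequality then show that $\alpha$ is out of reach.
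\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}

\begin{proof}
When layers are superposed, $\ell$ and $R$ multiply and the divergences add. The three layers behave as follows.
\begin{itemize}
\item A dense layer has $\ell=1\pm\rho$ and divergence $(1+o(1))\rho^2/2$.
\item A sparse layer has $\ell=s^2n/\lambda$ with probability $\lambda/n$, and $\ell\le1+o(1)$ otherwise. Its divergence is $(\lambda\log n+O(1))/n$.
\item A colored layer has $\ell=n^2/\lambda$ with probability $\lambda/n$, and $\ell=(1-\lambda/n)^{-1}$ otherwise. Thus $R\le1+\sqrt\lambda$.
\end{itemize}
So both sequences are regular. The spectrum is $(\kappa,\lambda\delta_1)$ in (a) and $(\kappa,\lambda\delta_2)$ in (b).

(a) Consider the Erd\H{o}s--R\'enyi graph with edge probability $\lambda/n$, where $\lambda\le1$. It is classical that the expected fraction of nodes in tree components of size $j$ tends to $p_j$, and that $\sum_jp_j=1$. The maximum defining $\Psi$ is additive over components, and a tree of size $j$ contributes $(j-1-tj)_+$. The nodes outside trees of size at most $J$ contribute at most the sum of $\deg(v)+|t|$ over these nodes. By the Cauchy--Schwarz inequality, this sum has mean $O(n\sqrt{T_{J+1}})+o(n)$. Letting $J\to\infty$ gives
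\begin{equation}\label{eq:tree}
\Psi_{\lambda\delta_1}(t)=\sum_jp_j\Big(1-t-\frac1j\Big)_+=\max_k\{(1-t)T_k-C_k\}.
\end{equation}
Insert this into \eqref{eq:Phi}. For each $k$ the choice $u=T_k$ is optimal, so
\[
\Phi(t)=\max_k\Big\{(1-t)T_k+\frac{\kappa T_k^2}2-C_k\Big\}.
\]
This is the maximum of a compact family of affine functions. Its one-sided derivatives are therefore the extreme slopes among the maximizers, which gives $\alpha_\pm$.

If $\kappa<\kappa_c(\lambda)$, all maximizers at $t=1$ have $T_k=0$, so $\alpha_+=0$. If $\kappa>\kappa_c(\lambda)$, the maximum is positive, so $\alpha_->0$. For $\lambda=0$ we have $T_1=C_1=1$ and $T_2=0$, so $\kappa_c=2$. For $\lambda=1$, Stirling's formula gives $T_k\sim\sqrt{2/(\pi k)}$. As $C_k\le T_k/k$, we get $\kappa_c=0$.

Still for $\lambda=1$, the maximizing value of $T_k$ is nondecreasing in $\kappa$, since $T_k^2/2$ is a slope of the convex function $\kappa\mapsto\Phi(1)$. It is positive for all $\kappa>0$. It tends to zero with $\kappa$, because for each fixed $k<\infty$ we eventually have $\kappa T_k^2/2<C_k$. Hence it passes through infinitely many of the values $T_k$.

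(b) Let $b=1-\e^{-\lambda}$. Any set of $m$ non-isolated nodes meets at least $m/2$ edges, of total weight at least $m$. So for $0\le t\le1$ the set of all non-isolated nodes is optimal, and $\Psi_{\lambda\delta_2}(t)=\lambda-bt$. At $t=1$, the expression in \eqref{eq:Phi} is thus $\lambda-b+\kappa bu-\kappa u^2/2$. Its unique maximizer is $u=b$. For $t$ close to $1$, all maximizers are close to $b$ by continuity, so they satisfy $t-\kappa u\in(0,1)$. Therefore $\Phi(t)=\lambda-bt+\kappa b^2/2$ near $1$, and $\alpha_-=\alpha_+=b$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:kl}}

\begin{proof}
By \eqref{eq:Phi} and \eqref{eq:lin}, for any spectrum,
\begin{equation}\label{eq:up}
\Phi(t)\le\sup_{\eta>0}\limsup_{n\to\infty}\frac1n\E\max_U\Big\{x(U)+\frac{\kappa|U|^2}{2n}-t|U|\Big\},
\end{equation}
where the weights $x_e$ are those of $G(n,\nu_\eta)$.

(i) Every subsequence has a further subsequence with a spectrum, so we may assume that there is one. Then $c\le1$, and $\nu$ is carried by $(0,1]$. Given the weights in \eqref{eq:up}, form a graph $H$ by keeping each pair independently with probability $\min\{1,x_e+\kappa/n\}$. Let $N$ be the number of nonzero weights. The conditional mean of the number of edges of $H$ inside $U$ is at least
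\[
x(U)+\frac{\kappa|U|^2}{2n}-\frac\kappa2-\frac{\kappa N}n ,
\]
and $\E N=O(n)$. Unconditionally, $H$ is an Erd\H{o}s--R\'enyi graph with edge probability at most $c/n\le1/n$. Jensen's inequality therefore gives $\Phi\le\Psi_{\delta_1}$. Since $\Phi(1)\ge0$, formula \eqref{eq:tree} with $\lambda=1$ yields
\[
\alpha_+\le\frac{\Phi(1-\eps)-\Phi(1)}\eps\le\sum_{j>1/\eps}p_j .
\]
Letting $\eps\to0$ gives $\alpha_+=0$.

(ii) Let $\theta=\min\{1,c/c_n\}$. The estimator may replace each $A_e$ by an erasure symbol, independently with probability $1-\theta$. The new likelihood ratio is $1$ on erased pairs and $\ell$ on the others. So the divergence is multiplied by $\theta$, and $R$ does not increase. We may thus assume that $c_n\to c$. To show that the best success probability tends to one, we may again pass to a subsequence with a spectrum.

Taking $U=[n]$ gives $\Phi(1)\ge(c-2)/2$. In \eqref{eq:up}, let $d_v=\kappa+\sum_{e\ni v}x_e$. Then $x(U)+\kappa|U|^2/(2n)\le\sum_{v\in U}d_v/2$. The mean of $d_v$ is at most $c$. Its variance is at most $\int x^2\nu(dx)\le2c$. Since $(y-t)_+\le y^2/(4t)$ for $t>0$, we obtain
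\[
\Phi(t)\le\frac{c^2+2c}{16t}.
\]
Take $t=\frac{c(c+2)}{4(c-2)}$, which exceeds $1$. Then $\Phi(t)\le(c-2)/4$, and convexity gives
\[
\alpha_-\ge\frac{\Phi(1)-\Phi(t)}{t-1}\ge\frac{c-2}{4t}=\frac{(c-2)^2}{c(c+2)}.
\]

(iii) Apply Proposition \ref{prop:ex}(a) with $(\lambda,\kappa)=(1,c-1)$ and with $(\lambda,\kappa)=(0,c)$.
\end{proof}

\appendix
\section{Existence of the limit $\Psi_\nu$}

For unit weights, the next lemma follows from \cite{AS}. We give a short proof for general weights. It uses the duality between dense subgraphs and load balancing, which goes back to Hajek \cite{H}.

\begin{lemma}\label{lem:local}
Let finite measures $\nu^{(n)}$ on $(0,\infty)$ converge weakly to a finite measure $\nu$, and suppose that $\int x\,\nu^{(n)}(dx)\to\int x\,\nu(dx)<\infty$. Then, in $G(n,\nu^{(n)})$, the quantity $\frac1n\E\max_U\{x(U)-t|U|\}$ has a limit that depends only on $\nu$ and $t$.
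\end{lemma}

\begin{proof}
Call a pair of positive weight an edge. Take a large $L$ and a fine finite grid in $[0,L]$ that contains $0$ and $L$ and avoids the atoms of $\nu$. Delete the edges that have an endpoint of degree greater than $L$. Then delete the edges of weight greater than $L$, and round the remaining weights up to the grid. The maximum changes by at most the total change in weight. The mean of this change, divided by $n$, is as small as we like for all large $n$, provided that $L$ is large and the grid is fine. So it suffices to show that, for the modified graph, the quantity has a limit depending only on $\nu$, $t$, $L$ and the grid.

An \emph{allocation} $y$ gives each edge $e=\{u,v\}$ two shares $y_{e,u},y_{e,v}\ge0$ with sum $1$. The load of $v$ is $y(v)=\sum_{e\ni v}x_ey_{e,v}$. By integrating over the level sets of $z$, and then by the minimax theorem,
\begin{align*}
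\max_U\{x(U)-t|U|\}&=\max_{z\in[0,1]^n}\Big\{\sum_{e=\{u,v\}}x_e\min(z_u,z_v)-t\sum_vz_v\Big\}\\
&=\max_z\min_y\sum_vz_v\,(y(v)-t)=\min_yg(y),
\end{align*}
where $g(y)=\sum_v(y(v)-t)_+$.

There are at most $Ln$ shares, so the set of allocations has diameter at most $d=\sqrt{Ln}$. The convex function $g$ has the subgradient with entries $x_e\mathbf 1_{y(v)>t}$, whose norm is at most $Ld$. Run $k$ steps of projected subgradient descent from the allocation with all shares $\frac12$, using the step size $1/(L\sqrt k)$. The standard bound for this method \cite[Theorem 3.2]{B} shows that the average $\bar y$ of the iterates satisfies
\[
0\le g(\bar y)-\min_yg(y)\le\frac{Ld^2}{\sqrt k}=\frac{L^2n}{\sqrt k}.
\]
The projection acts separately on each edge, and the step size does not depend on $n$. Hence $(\bar y(v)-t)_+$ is a fixed bounded function of the neighborhood of radius $k+2$ of $v$ in the original graph, with each edge marked by the grid cell of its weight. There are finitely many marks, so this neighborhood converges in total variation to that of the root of a marked Poisson Galton--Watson tree determined by $\nu$. Thus $\frac1n\E g(\bar y)$ converges for every $k$. Letting $k\to\infty$ completes the proof.
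\end{proof}

\begin{thebibliography}{99}
\bibitem{ACO} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{FOCS}, 2008.
\bibitem{AS} V.~Anantharam and J.~Salez. The densest subgraph problem in sparse random graphs. \emph{Annals of Applied Probability}, 26(1):305--327, 2016.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{B} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4), 2015.
\bibitem{CKMP} D.~Cullina, N.~Kiyavash, P.~Mittal, and H.~V. Poor. Partial recovery of Erd\H{o}s--R\'enyi graph alignment via $k$-core alignment. arXiv:1809.03553, 2018.
\bibitem{DD} J.~Ding and H.~Du. Matching recovery threshold for correlated random graphs. \emph{Annals of Statistics}, 51(4):1718--1743, 2023.
\bibitem{Du} H.~Du. Optimal recovery of correlated Erd\H{o}s--R\'enyi graphs. arXiv:2502.12077, 2025.
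\bibitem{GML} L.~Ganassali, L.~Massouli\'e, and M.~Lelarge. Impossibility of partial recovery in the graph alignment problem. In \emph{COLT}, pages 2080--2102, 2021.
\bibitem{H} B.~Hajek. Performance of global load balancing by local adjustment. \emph{IEEE Transactions on Information Theory}, 36(6), 1990.
\bibitem{HM} G.~Hall and L.~Massouli\'e. Partial recovery in the graph alignment problem. \emph{Operations Research}, 71(1):259--272, 2023. arXiv:2007.00533.
\bibitem{HL} Z.~Hou and J.~Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335, 2026.
\bibitem{HSY} D.~Huang, X.~Song, and P.~Yang. Information-theoretic thresholds for the alignments of partially correlated graphs. arXiv:2406.05428, 2024.
\bibitem{LPRZ} D.~Lee, F.~Pernice, A.~Rajaraman, and I.~Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.
\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.
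\bibitem{NS} A.~Narayanan and V.~Shmatikov. De-anonymizing social networks. In \emph{IEEE Symposium on Security and Privacy}, pages 173--187, 2009.
\bibitem{V} L.~Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948, 2026.
\bibitem{WXY} Y.~Wu, J.~Xu, and S.~H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Transactions on Information Theory}, 68(8), 2022.
\end{thebibliography}

\end{document}
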